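\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bc}{\mathbf{c}}

\title{State dependent computation with exponentially many states and one inhibitory neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neurons that do not saturate must rely on inhibition to restore their signals. Rutishauser and Douglas built state machines from such neurons using only global inhibition, but their networks devote separate neurons to every state. We prove that global inhibition can support exponentially more states. Any automaton specified by a fixed program acting on a tape of $n$ cells, and so having at least $2^n$ states, is implemented by a continuous-time network of $O(n)$ threshold-linear neurons and $O(n)$ synapses, in which one neuron is inhibitory and all others are excitatory. The network is paced by external pulses, polylogarithmically many per symbol. It processes strings of any length without error while an adversary varies every weight by a fixed percentage, injects noise of fixed mean square amplitude, and silences a fixed fraction of the neurons. A bounded number of hub neurons, including the inhibitory one, are noisy but may not be silenced. Activity is controlled in mean square over the population, not neuron by neuron. The size is optimal up to a constant factor for bounded, well separated states, and the inhibitory neuron cannot be removed. The result is asymptotic: the tolerances do not depend on $n$, but the constants are far from biological values.
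\end{abstract}

\section{Introduction}

Cortical neurons usually fire far below their maximal rates, and their recurrent excitation is held in check by inhibition \cite{Douglas95}. This distinguishes them from logic gates. A gate restores its own output, because any sufficiently large input is clipped to the same value. The response of a threshold-linear neuron is a convex function of its input, and so is the response of any excitatory circuit of such neurons. Such a circuit can discard a signal that is too weak, but it cannot clip one that is too strong.

Rutishauser and Douglas \cite{RD09} showed how these neurons can nevertheless implement a deterministic finite automaton (DFA), a device whose next state is a function of its current state and an input symbol. Their circuit consists of two maps, each with one global inhibitory neuron, and of transition neurons that are gated by the input. They tested it by simulation on automata of up to 40 states and studied its tolerance to noise in the rates and weights. Each state has its own group of neurons, so $N$ neurons hold at most about $\log_2N$ bits. They suggested that representing states by combinations of units might scale better, and left the matter open.

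There is a reason to doubt that it would. When only one group is active, one inhibitory signal has one amplitude to regulate. A register of $n$ independent bits has $n$ amplitudes, and with imprecise synapses some grow while others decay. Each bit could be given its own inhibitory neuron, but then inhibition is no longer global. These $n$ inhibitory neurons could in turn be merged into one, by canceling the unwanted part of the common inhibition with extra excitation (compare \cite{Parisien08}). That cancellation multiplies the effect of synaptic error by a factor of order $n$. The question is therefore how much state a fixed amount of inhibition can protect at a fixed precision.

We show that one inhibitory neuron can protect a number of bits proportional to the size of the network, when deviations are measured in mean square over the neurons. These bits can be read and rewritten by an arbitrary program. The excitatory connections are arranged so that every small error is either attenuated or converted into a change of the average activity, which is the one quantity that global inhibition can correct. The precise statement is Theorem~\ref{thm:main}. We assemble the network in stages and give the longer proofs in the Appendix.

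\section{Results}

\subsection{Neurons and their perturbations}

We use the rate model of \cite{RD09}, with all time constants equal to one:
\begin{equation}
\dot z_i+z_i=f(U_i),\qquad U_i=\sum_{j=1}^NW_{ij}z_j+I_i(t)-T_i,\qquad f(U)=\max(0,U).
\label{eq:model}
\end{equation}
We call $U_i$ the \emph{drive} of neuron $i$. A negative threshold $T_i$ stands for a tonic input. Neuron $j$ is excitatory if $W_{ij}\ge0$ for all $i$, and inhibitory if $W_{ij}\le0$ for all $i$.

``Bounded'' and ``constant'' always mean independent of the size of the network. In our networks all weights, thresholds and inputs are bounded. A bounded number of the neurons are \emph{hubs}. These may contact every neuron, and they receive weights of size $O(1/N)$ from the non-hubs. Each non-hub makes and receives a bounded number of synapses. We measure activity by
\begin{equation}
\|z\|^2=\sum_{\text{hubs}}z_i^2+\frac1N\sum_{\text{non-hubs}}z_i^2 .
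\label{eq:norm}
\end{equation}
The matrix $(|W_{ij}|)$ is then a bounded operator in this norm.

An \emph{$\varepsilon$-perturbed trajectory} is a nonnegative, locally absolutely continuous function $z(t)$ that satisfies, for almost all $t$,
\begin{equation}
\dot z_i+z_i=\mathbf 1_{i\notin\Phi(t)}\,f(U_i)+\xi_i(t),\qquad \|\xi(t)\|\le\varepsilon\,(1+\|z(t)\|).
\label{eq:noise}
\end{equation}
Here $\Phi(t)$ is a set of at most $\varepsilon^2N$ silenced non-hubs. Both $\xi$ and $\Phi$ are measurable and otherwise arbitrary. They may be chosen with full knowledge of the network and its input.

This definition includes relative errors in all weights and time constants, errors in all thresholds and inputs, and noise added to the drives, each of size up to a constant multiple of $\varepsilon$. For example, relative weight errors of size $\varepsilon'$ change $f(U_i)$ by at most $\varepsilon'\sum_j|W_{ij}|z_j$, a vector of norm $O(\varepsilon'\|z\|)$. The errors may be frozen, fluctuating or correlated.

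\subsection{Codes whose bits can be recomputed in many ways}

States will be represented by words of a binary linear code $\cC\subset\F_2^\Omega$. A \emph{$(b,r,\lambda)$ recovery scheme} gives each position $\omega\in\Omega$ a collection of $r$ lists of $b$ positions, repetitions allowed, with two properties.
\begin{enumerate}
\item For every $c\in\cC$, the bit $c(\omega)$ is the sum modulo 2 of the bits on any one of the lists of $\omega$.
\item Let $P(\omega,\omega')$ be the number of occurrences of $\omega'$ in the lists of $\omega$, divided by $rb$. Then $P$ is doubly stochastic and $\|P-J\|_{2\to2}\le\lambda$, where $J$ replaces a vector by its mean.
\end{enumerate}

We need a scheme in which $\lambda$ is a high power of $1/b$, and a code with enough symmetry to compute on. Let $G=G_k$ be the group generated modulo $2^k$ by
\[
u=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad u'=\begin{pmatrix}1&0\\2&1\end{pmatrix},
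\]
and let $S$ be the multiset $\{1,1,1,1,u^{\pm1},u'^{\pm1}\}$. The group $G_1$ is trivial and $|G_{k+1}|/|G_k|$ divides 8, so $|G|$ is a power of two. The element $u$ has order $2^{k-1}$. We identify a word on $\Omega=G\times\{1,\dots,d\}$ with $d$ elements of the group algebra $\F_2[G]$.

\begin{lemma}\label{lem:code}
There are constants $d$, $r_0$ and $b_0\ge2$ such that for every $k$ there is a linear code $\cC\subset\F_2[G]^d$ with the following properties.
\begin{enumerate}
\item[(a)] $\cC$ is invariant under left multiplication by $G$. It contains a word $c_*$ one of whose $d$ components is the unit of $\F_2[G]$.
\item[(b)] For every $j\ge1$ it has a $(b,r,b^{-7})$ recovery scheme with $b=b_0^j$ and $r=r_0^j$.
\item[(c)] Every nonzero word has ones in at least a fraction $\delta=1/(2b_0)$ of the positions.
\end{enumerate}
\end{lemma}

The code is a version of the expander codes of Hemenway, Ostrovsky and Wootters \cite{HOW15}, adjusted to have property (a). It is constructed in Appendix~\ref{app:code}. From now on we use the scheme in (b), with $b$ a sufficiently large constant and $\lambda=b^{-7}$.

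\subsection{Signal restoration by a single module}
\label{sec:module}

A pair of signals $(v^0,v^1)$ \emph{carries} the bit $\beta$ if $v^\beta=1$ and $v^{1-\beta}=0$. We call the two signals \emph{rails}. A \emph{parity gate} with input pairs $v,v'$ consists of four neurons with drives
\begin{equation}
2v^\alpha+2v'^{\alpha'}-3,\qquad \alpha,\alpha'\in\{0,1\}.
\label{eq:gate}
\end{equation}
Its output rail $\beta$ is the sum of the rates of the two neurons with $\alpha+\alpha'=\beta$ modulo 2. This sum is formed by the synapses of the receiving neurons. When the inputs carry bits, one drive equals 1 and the other three are at most $-1$. The output at equilibrium then carries the sum of the bits.

A \emph{module} is a feedforward circuit with an input pair $v_\omega$ for each $\omega\in\Omega$. Let $h=\lceil\log_2b\rceil$. The module has four stages.
\begin{enumerate}
\item For each list of each position there is a complete binary tree of parity gates of depth $h$. Its leaves read the $b$ input pairs on the list. The spare leaves read the constant pair $(1,0)$, which is absorbed into the thresholds.
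\item The drive of the neuron $a_\omega^\beta$ is the average of output rail $\beta$ over the $r$ trees of $\omega$. A hub $m$ has as its drive the mean, over $\omega$, of the sum of the drives of $a_\omega^0$ and $a_\omega^1$.
\item The output neuron $x_\omega^\beta$ has drive
\begin{equation}
2a_\omega^\beta-2m+1.
\label{eq:out}
\end{equation}
\item A hub $o$ has drive $1-\delta^{-1}\bigl(1-|\Omega|^{-1}\sum_\omega x^0_\omega\bigr)$, and a hub $\varphi$ has drive $o$. The pair $(\varphi,1-\varphi)$ is the \emph{flag} of the module.
\end{enumerate}
If $v$ carries $c\in\cC$, then at equilibrium $a$ and $x$ carry $c$, and $m=1$. By Lemma~\ref{lem:code}(c), the flag carries 0 if $c=0$ and 1 otherwise.

The trees amplify errors, by a factor of at most $L=4^hb\le4b^3$. After the averaging stage, however, the amplified error is bounded by a multiple of $P$ applied to the input error, and $P$ is within $b^{-7}$ of the global mean. If the input errors are all small, they therefore emerge as a nearly uniform change of amplitude, which Eq~\ref{eq:out} subtracts. Large input errors are not canceled in this way. But when the mean square error is small they occupy few positions, and their contribution to the mean is of second order.

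\subsection{Coupling two maps by transition neurons}

A \emph{configuration} is a tuple $\bc=(c_1,\dots,c_R)$ of codewords, which we call registers. Its \emph{zero pattern} records which registers are zero. A \emph{rule} over a finite alphabet $\Gamma$ specifies indices $j,j'$ and an element $s\in S$ for each symbol $\sigma\in\Gamma$, each zero pattern and each $i\le R$. On reading $\sigma$, all registers are updated at once by
\begin{equation}
c_i\leftarrow c_j+s\,c_{j'} .
\label{eq:rule}
\end{equation}
We write $F_\sigma(\bc)$ for the result. It is a configuration by Lemma~\ref{lem:code}(a).

The network for a rule has two \emph{maps}, each made of $R$ modules. It has an input line for each $\sigma\in\Gamma$, a \emph{pause} line and a \emph{start} line. At any time one line has the value 1 and the others have the value 0. A \emph{transition neuron} belongs to one line, whose value we denote by $I$, and reads some number $l\ge0$ of output or flag rails. Its drive is
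\begin{equation}
(\text{sum of the $l$ rails})-(l-1)+\Theta I-\Theta,
\label{eq:tn}
\end{equation}
where $\Theta$ is a large constant. As in \cite{RD09}, the input cancels a high threshold. The neuron computes the conjunction of its rails while its line is on. Every input rail $v_\omega^\beta$ of every module is the sum of the rates of certain transition neurons, as follows.

\begin{itemize}
\item \emph{Line $\sigma$.} The \emph{source} is the first map and the \emph{target} is the second. Each output rail of the source is copied back to the corresponding input rail of the source by a neuron with $l=1$. The target receives $F_\sigma$ of the source. For this purpose there is one neuron for each $i$, each $\omega$, each zero pattern and each $(\alpha,\alpha')\in\{0,1\}^2$. It reads the $R$ flag rails of that pattern, rail $\alpha$ of register $j$ at $\omega$, and rail $\alpha'$ of register $j'$ at $s^{-1}\omega$. It feeds rail $\alpha+\alpha'$ of register $i$ at $\omega$.
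\item \emph{Pause line.} The source is the second map and the target is the first. Each output rail of the source is copied to the corresponding input rail of each map.
\item \emph{Start line.} Both maps are targets. Each input rail has a neuron with $l=0$. The line contacts only those neurons that spell the initial configuration. For the others $I=0$ at all times.
\end{itemize}

\subsection{Sharing one inhibitory neuron}

So far, negative weights arise only from the hubs $m$ and $\varphi$. Let $\mathcal H$ be the set of these $4R$ neurons. Their drives are nonnegative combinations of rates, so they are never rectified. We add one further hub $y$, whose drive is the sum of their drives. Wherever a rate $z_i$ with $i\in\mathcal H$ appears with a negative sign, we make the replacement
\begin{equation}
-z_i\ \longrightarrow\ -y+\sum_{j\in\mathcal H,\ j\ne i}z_j\;=\;-z_i-\zeta,\qquad \zeta=y-\sum_{j\in\mathcal H}z_j .
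\label{eq:merge}
\end{equation}
Now $y$ is inhibitory and every other neuron is excitatory. Without perturbation $\dot\zeta=-\zeta$, so the replacement has no effect on trajectories that begin with $\zeta=0$. This is the cancellation mentioned in the Introduction. Here it involves only $4R$ signals, however long the code is.

For a fixed rule the completed network has between $|\Omega|$ and $O(|\Omega|)$ neurons. Each position occurs $rb$ times in all the lists together, so the non-hubs have bounded degree.

\subsection{Robustness of memory states and transitions}

Each line has its \emph{settled states}. For the pause line, both maps carry the same configuration $\bc$. For line $\sigma$, the first map carries $\bc$ and the second carries $F_\sigma(\bc)$. For the start line, both carry the initial configuration. In each case the modules are at equilibrium, $\zeta=0$, the transition neurons of the active line equal their conjunctions, and all other transition neurons are silent. For large $\Theta$ these states are equilibria of Eq~\ref{eq:model}.

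We consider an interval, beginning at $t=0$, during which one line is on. A \emph{reference trajectory} $\bar z$ is the unperturbed solution in one of the following cases.
\begin{center}
\begin{tabular}{lll}
line that is on & initial state $\bar z(0)$ & maps in the final state $\bar z(\infty)$\\\hline
start & all rates zero & initial configuration in both\\
pause & settled for start or pause, $(\bc,\bc)$ & $(\bc,\bc)$\\
$\sigma$ & settled for pause, $(\bc,\bc)$ & $(\bc,F_\sigma(\bc))$\\
pause & settled for $\sigma$, $(\bc,F_\sigma(\bc))$ & $(F_\sigma(\bc),F_\sigma(\bc))$
\end{tabular}
\end{center}
The final state is the indicated settled state of the line that is on.

\begin{proposition}\label{prop:robust}
For every rule one can choose $b$, $\Theta$, $C\ge1$ and $\rho_0>0$, independently of $G$, so that the following holds. Every reference trajectory satisfies $\|\bar z(t)-\bar z(\infty)\|\le Ce^{-t/2}$. If $\rho>0$, $\varepsilon\ge0$ and $\rho+\varepsilon\le\rho_0$, then every $\varepsilon$-perturbed trajectory with $\|z(0)-\bar z(0)\|\le\rho$ satisfies
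\begin{equation}
\|z(t)-\bar z(t)\|\le C\bigl(\rho e^{-t/C}+\varepsilon\bigr)
\label{eq:track}
\end{equation}
for as long as the line stays on.
\end{proposition}

This is the central estimate. It is proved in Appendices~\ref{app:ref} and~\ref{app:noise}. By the second row of the table, every configuration is an asymptotically stable memory state. Its basin contains a ball of constant radius, and it survives a perturbation of constant size indefinitely.

\subsection{Automata with exponentially many states}

Let $M$ be a Turing machine with one work tape and at least two tape symbols, which receives a symbol from a finite alphabet $\Sigma$ at each step. The control state, the scanned cell and the input symbol determine the next control state, the symbol written and the move of the head. Some control states are accepting. If the tape is limited to $n$ cells, and moves beyond its ends are ignored, the machine is a DFA $M_n$ with at least $2^n$ states.

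The network cannot store a tape cell at a particular position of a codeword, because the neurons at that position may be silenced. The next lemma shows that operations on whole words are sufficient. It is proved in Appendix~\ref{app:tape}.

\begin{lemma}\label{lem:tape}
For every $M$ there is a rule over $\Gamma=\Sigma\cup\{\mathrm{tick}\}$ with the following property. For every $n\ge2$ there are a group $G_k$ of order $O(n)$, an integer $B=O((\log n)^{O(1)})$ and an injective encoding $q\mapsto\bc(q)$ of the states of $M_n$ such that
\[
F_{\mathrm{tick}}(\bc(q))=\bc(q),\qquad F_{\mathrm{tick}}^{B}F_\sigma(\bc(q))=\bc(q'),
\]
where $q'$ is the successor of $q$ under $\sigma\in\Sigma$. The first register of $\bc(q)$ is zero exactly when $q$ is accepting.
\end{lemma}

A string is presented as follows. The start line is pulsed once. Each symbol is then delivered as one pulse on its own line, followed by at least $B$ pulses on the tick line. The pause line is on between pulses and after the last one. Every pulse and every pause lasts at least a time $T_0$, and may be arbitrarily longer.

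\begin{theorem}\label{thm:main}
For every $M$ there are positive constants $C$, $T_0$, $\varepsilon$ and $\rho\le1/10$ with the following property. For every $n\ge2$ there is a network of the form of Eq~\ref{eq:model}, with at most $Cn$ neurons and $Cn$ synapses, in which one neuron is inhibitory and all others are excitatory. It implements $M_n$ with $B\le C(\log_2 n)^C$ ticks per symbol, in this sense:
\begin{enumerate}
\item[(a)] Each state $q$ of $M_n$ is represented by an asymptotically stable equilibrium $z_q$ of the paused network. We have $\|z_q\|\le C$, and $\|z_q-z_{q'}\|\ge10\rho$ for $q\ne q'$.
\item[(b)] Let any string be presented, and let $q$ be the state that $M_n$ reaches on it. Every $\varepsilon$-perturbed trajectory with $\|z(0)\|\le\rho$ satisfies $\|z(t)-z_q\|\le\rho$ at all times later than $T_0$ after the last pulse. At these times one designated hub has rate within $\rho$ of 1 if the string is accepted, and within $\rho$ of 0 otherwise.
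\end{enumerate}
The initial state of $M_n$, including its tape, affects only which neurons the start line contacts.
\end{theorem}

\begin{proof}
Take the network for the rule of Lemma~\ref{lem:tape}, and let $z_q$ be the settled state of the pause line that carries $\bc(q)$. The size is $O(d|G|)=O(n)$, and stability follows from Eq~\ref{eq:track} with $\varepsilon=0$. By Lemma~\ref{lem:code}(c), distinct states are at distance at least $(\delta|\Omega|/N)^{1/2}$, which is bounded below.

Let $C$ and $\rho_0$ be as in Proposition~\ref{prop:robust}. Choose $\rho\le\min(\rho_0/2,1/10)$ small enough for (a). Put $\varepsilon=\rho/(2C)$, and choose $T_0$ so that $C\rho e^{-T_0/C}+Ce^{-T_0/2}\le\rho/2$. A trajectory that begins an interval within $\rho$ of $\bar z(0)$ is then within $\rho$ of $\bar z(\infty)$ from time $T_0$ until the interval ends. That state is the initial state of the next reference trajectory. Part (b) follows by induction over the intervals and Lemma~\ref{lem:tape}. The designated hub is $\varphi$ in the first module of the first map.
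\end{proof}

If $M$ is a universal machine, the same wiring serves all programs. One network of $O(n)$ neurons then runs every automaton over a given alphabet whose states are $n$-bit strings, provided that its transitions and accept states are computed in space $n$ by a program of length at most $n$. Blank input symbols supply the time that the program needs. The program itself is held by the synapses of the start line.

\subsection{What cannot be reduced}

\begin{proposition}\label{prop:lower}
(a) Under constant input, a network of the form of Eq~\ref{eq:model} in which all neurons are excitatory has at most one asymptotically stable equilibrium.
(b) A network that satisfies Theorem~\ref{thm:main}(a) has at least $n/\log_2(1+C/(5\rho))$ neurons.
\end{proposition}

Both parts follow from standard arguments (Appendix~\ref{app:lower}). Thus the first inhibitory neuron raises the attainable number of robust memory states from one to $2^{\Omega(N)}$. For bounded, well separated states, further inhibitory neurons can improve only the constant in the exponent.

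\section{Discussion}

The two coupled maps and the gated transition neurons are taken from Rutishauser and Douglas \cite{RD09}. Stability conditions for coupled winner-take-all circuits were later obtained by contraction analysis \cite{RDS11}, and such state machines have been built in neuromorphic hardware \cite{Neftci13}. These designs keep a separate population for each state. So does the assembly model of \cite{Dabagia23}, which has the advantage that its automata are learned. Cotteret et al.\ \cite{Cotteret24} use distributed states in attractor networks, and find numerically a capacity that is roughly quadratic in the number of neurons for sparse codes.

For arbitrary transition tables only a polynomial gain is possible with threshold gates: an automaton with $m$ states needs $\Theta(\sqrt m)$ gates in the worst case \cite{Indyk95,HorneHush96}. This is why Theorem~\ref{thm:main} concerns automata with short descriptions. It offers no saving for an unstructured table.

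The closest work on capacity is that of Chaudhuri and Fiete \cite{CF17}, who used expander codes to obtain $2^{\Omega(N)}$ memory states with large basins. Their neurons are binary and their weights have both signs, so the control of amplitude is not at issue there. Their network stores states but does not run a program on them. The stable patterns of threshold-linear networks have been analyzed in \cite{HSS03,Curto13}, with inhibition treated as instantaneous and absorbed into the weight matrix. We know of no earlier network of non-saturating neurons that combines $2^{\Omega(N)}$ states, a bounded number of inhibitory neurons and a noise tolerance independent of $N$, even as a passive memory.

Computation with unreliable components goes back to von Neumann \cite{vN56}, as does the representation of a bit on two lines. It has been developed for random faults \cite{Gacs86,Spielman96} and for adversarial faults \cite{Rom06,Anshu26,Quantum26}. The classical schemes use digital gates, which limit the size of an error at no cost. In our setting a single faulty rate can be large and every gate amplifies it. Our contribution is to restore these analog errors with one inhibitory signal. The code combines the constructions of \cite{Tanner81,SS96,GKS13} in the manner of \cite{HOW15}. Describing such codes over a group algebra is also standard (see, for example, \cite{PK22}). The products used to store the tape are a form of the basis introduced by Jennings \cite{Jennings41}.

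The result has several limitations. The constants are extremely large and the tolerance is correspondingly small, so the theorem establishes a scaling law and is not a practical design. The bound is in mean square, and allows a few neurons to fire at rates that grow with $N$. The proof shows that this does no harm to the computation, but it does not prevent it. Noise is bounded, and hubs may not be silenced. The pauses and ticks are supplied from outside. Finally, the excitation within a map is layered and nonlocal, unlike the symmetric neighbor connections of \cite{RD09}. Whether a plasticity rule could produce such wiring remains open.

Within these limits, the construction shows that the specific part of signal restoration can be carried out entirely by excitatory connections and thresholds. The inhibitory neuron has no access to the individual bits that it protects. It only has to report a sum of population averages.

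\section{Appendix}

\subsection{Construction of the code}
\label{app:code}

We prove Lemma~\ref{lem:code}. We use the following theorem \cite[Theorem 1]{BV12}: if a finite symmetric subset of $SL_2(\mathbb Z)$ generates a Zariski dense subgroup, then the Cayley graphs of the reductions of this subgroup modulo all integers form a family of expanders. The Zariski closure of $\langle u,u'\rangle$ contains the upper and the lower unipotent subgroups, so the theorem applies. Half of $S$ consists of the identity. By Cheeger's inequality there is therefore a $\gamma>0$, independent of $k$, such that averaging over right multiplication by $S$ has norm at most $8^{-\gamma}$ on functions of mean zero. Expansion also implies that each element of $G$ is a product of $O(\log|G|)$ elements of $S$.

Fix an integer $\nu\ge\max(16,15/\gamma)$, and let $Q$ be a sufficiently large power of 8. Put $\Pi=\F_Q^\nu\setminus\{0\}$ and $d=|\Pi|=Q^\nu-1$. We index the $d$ components of a word by $\Pi$.

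\paragraph{Lines impose few constraints.}
The following argument is from \cite{GKS13}. The monomials with exponents in $\{0,\dots,Q-1\}$ form a basis of the functions $\F_Q^\nu\to\F_Q$. A monomial of total degree less than $Q-1$ sums to zero on every affine line, because $\sum_{x\in\F_Q}x^j=0$ for $0\le j<Q-1$. Squaring a monomial rotates the binary digits of all its exponents, and it squares the sum over each line.

Put $l=\lceil\log_2(2\nu)\rceil$, and suppose that all $\nu$ exponents have zeros in a common block of $l$ consecutive digits. Rotating this block to the top gives total degree less than $Q/2$. Hence the original monomial sums to zero on every line. The fraction of monomials without such a block is at most $(1-2^{-l\nu})^{\lfloor(\log_2Q)/l\rfloor}$, which is below $1/8$ for large $Q$. The incidence matrix of lines and points thus has rank at most $Q^\nu/8$, over $\F_Q$ and therefore over $\F_2$.

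Let the rows of $H$ be a maximal independent set of indicator vectors of lines that miss the origin. Then $H$ has $d$ columns and at most $d/4$ rows. Every vector in its row space has even weight. Since $d$ is odd, no nonzero vector in that space is constant.

\paragraph{Two independent sets of constraints.}
Let $H'$ be a column permutation of $H$ for which the stacked matrix $H_0=\binom{H}{H'}$ has maximal rank. We claim that the rows of $H_0$ are independent.

If not, there are row vectors $y,y'$ with $yH=y'H'=v\ne0$, and $v$ is not constant. The kernel of $H_0$ has dimension at least $d/2\ge2$, so it contains a nonconstant vector $x$. There are $i,j$ with both $v_i\ne v_j$ and $x_i\ne x_j$, since otherwise $x$ would be constant. Exchanging columns $i$ and $j$ of $H'$ adds to $H_0$ the matrix
\[
\binom{0}{H'(\mathbf e_i+\mathbf e_j)}(\mathbf e_i+\mathbf e_j)^{\mathsf T}.
\]
The first factor lies outside the column space of $H_0$, as its product with $(y,y')$ is 1. The second lies outside the row space, as its product with $x$ is 1. The exchange therefore raises the rank, which is a contradiction.

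\paragraph{The code and property (a).}
There are $Q^\nu$ products of $\nu\log_8Q$ elements of $S$, counted with multiplicity. Discard one and label the others $s_i$, $i\in\Pi$. On functions of mean zero, averaging over right multiplication by the $s_i$ has norm at most
\begin{equation}
(Q^{\nu}Q^{-\gamma\nu}+1)/d=O(Q^{-15}).
\label{eq:gap}
\end{equation}
Define $\cC$ as the set of $(c_i)_{i\in\Pi}\in\F_2[G]^d$ such that, for every row $j$,
\begin{equation}
\sum_iH_{ji}\,c_i=0,\qquad\sum_iH'_{ji}\,c_is_i=0 .
\label{eq:checks}
\end{equation}
These equations are invariant under left multiplication.

Choose columns of $H_0$ that form an invertible square matrix. The corresponding square matrix of coefficients in Eq~\ref{eq:checks} reduces to it under the map $\F_2[G]\to\F_2$ that sends every group element to 1. The kernel of this map is nilpotent, because $G$ is a 2-group \cite{Jennings41}. The square matrix is therefore invertible over $\F_2[G]$. So the components outside the chosen columns, of which there are at least $d/2$, can be prescribed freely. Setting one of them to 1 gives $c_*$.

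\paragraph{Property (b).}
For a word of $\ker H$, the bit at $i$ is the sum of the other $Q-1$ bits on any line through $i$ that misses the origin. These lines cover each point outside $\F_Qi$ exactly once. Let $J_0$ be the mean over $\Pi$, and let $J_1$ average over the nonzero scalar multiples of a point. The matrix $P_0$ of this scheme satisfies
\[
P_0-J_0=-\frac{Q-1}{d-Q+1}(J_1-J_0),
\]
which has norm $O(Q^{-15})$ because $\nu\ge16$.

View the position $(g,i)$ as an edge from a left vertex $g$ to a right vertex $gs_i$. Eq~\ref{eq:checks} says that the bits at each left vertex form a word of $\ker H$, and those at each right vertex a word of $\ker H'$. We thus have two schemes for $\cC$, with matrices $P_L$ and $P_R$. They are within $O(Q^{-15})$ of the operators $J_L$ and $J_R$ that average over the edges at a left or a right vertex. Eq~\ref{eq:gap} gives $\|J_LJ_R-J\|=O(Q^{-15})$.

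Two schemes can be composed. For each list of the first scheme and each index $j$, replace every entry of the list by that entry's $j$th list in the second scheme. The list lengths, the numbers of lists and the matrices all multiply. Composing our two schemes gives $b_0=(Q-1)^2$ and $\|P_LP_R-J\|=O(Q^{-15})$, which is at most $b_0^{-7}$ for large $Q$. Composing the result with itself proves (b), since $P^j-J=(P-J)^j$.

\paragraph{Property (c).}
Let a nonzero word have support $V$, of density $\alpha$. Every list of a position in $V$ meets $V$. For the scheme with $b=b_0$, and the normalized inner product, this gives
\[
\alpha/b_0\le\langle\mathbf 1_V,P\mathbf 1_V\rangle\le\alpha^2+b_0^{-7}\alpha .
\]
Hence $\alpha\ge1/(2b_0)$. \qed

\subsection{A tape inside the group algebra}
\label{app:tape}

We prove Lemma~\ref{lem:tape}. The map $a\mapsto ac_*$ from $\F_2[G]$ to $\cC$ is linear and injective, and it commutes with left multiplication. We may therefore regard the registers as holding elements of $\F_2[G]$. Two registers permanently hold 0 and 1. A finite control can be stored in further registers holding 0 or 1, because the rule sees the zero pattern. It follows that a rule can execute any fixed program whose instructions copy a register, add two registers, multiply one on the left by an element of $S$, or test one for zero.

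Take the least $k\ge k_0$ with $|G_k|\ge n$, where $k_0$ is a large constant. Write $|G|=2^p$. Then $|G|=O(n)$ and $p\le3k$.

\paragraph{A short tape.}
Put $D=1+u$ and $K=2^{k-1}$. Then $D^K=1+u^K=0$, whereas $D^{K-1}=\sum_{j<K}u^j\ne0$. For $n_0\le K$, let $\theta_j=D^{K-n_0+j}$ for $0\le j<n_0$. We store a string of bits $a_0,\dots,a_{n_0-1}$ as $\sum_ja_j\theta_j$, and a head position $j$ as $\theta_j$. One register permanently holds $\theta_0$.

Suppose that the program holds $\theta_i$ and the tail $\sum_{j\ge i}a_j\theta_j$. It multiplies copies of both by $D$ repeatedly, and stops just before the first copy would vanish. The second copy is then $a_i\theta_{n_0-1}$, so a zero test reveals $a_i$. Adding $a_i\theta_i$ to the tail and multiplying $\theta_i$ by $D$ prepares the next stage. A sweep over all the bits takes $O(n_0^2)$ instructions.

During the sweep the program recognizes the head position by testing whether its sum with $\theta_i$ is zero. It thereby obtains the scanned bit and the two adjacent head positions. It can change the scanned bit by one addition. Using several registers for a larger alphabet, we can thus run any fixed Turing machine on $n_0$ cells, at $O(n_0^2)$ instructions per step. We call this machine the \emph{controller}. It can also issue instructions on the other registers and receive the results of their zero tests.

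\paragraph{Long stacks.}
Since $G$ is a 2-group, it has normal subgroups $1=Z_0<Z_1<\dots<Z_p=G$ with $|Z_i|=2^i$. Choose $g_i\in Z_i\setminus Z_{i-1}$. For an integer $0\le e<2^p$ with binary digits $e_1,\dots,e_p$, most significant first, put
\[
\mu_e=(1+g_1)^{e_1}\cdots(1+g_p)^{e_p}.
\]
We claim that
\begin{equation}
\mu_e\mu_{e'}=\begin{cases}\sum_{g\in G}g&\text{if }e+e'=2^p-1,\\[2pt]0&\text{if }e+e'>2^p-1.\end{cases}
\label{eq:mu}
\end{equation}
This is clear for $p=0$. For $p>0$, the element $g_1$ generates a normal subgroup of order two. It is therefore central, and $(1+g_1)^2=0$. The digits $e_1,e'_1$ cannot both be zero in the cases considered. If both are one, then $e+e'\ge2^p$ and the product vanishes. Otherwise the product is $(1+g_1)a$, where $a$ is the product of the remaining factors. This element is obtained from the image of $a$ in $\F_2[G/Z_1]$ by replacing each coset with the sum of its two members. The remaining digits represent two integers with sum $e+e'-2^{p-1}$, so Eq~\ref{eq:mu} follows by induction.

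Store a stack of bits $a_0,\dots,a_{l-1}$, with $a_{l-1}$ on top and $l\le2^p$, as
\[
\sum_{j<l}a_j\,\mu_{2^p-1-j}.
\]
By Eq~\ref{eq:mu}, multiplying a copy on the left by $\mu_{l-1}$ gives $a_{l-1}\sum_gg$. A zero test then reveals the top bit. To push or pop a one, the program adds the appropriate $\mu_e$, which it obtains by multiplying 1 by $\mu_e$. To push or pop a zero, it only changes $l$.

The controller keeps the heights of the stacks in binary. It also keeps, for each $g_i$, a word of length $O(p)$ in $S$. This takes $n_0=O(p^2)$ cells, and $n_0\le K$ once $k_0$ is large. With these data it can multiply a register by any $\mu_e$ in $p^{O(1)}$ instructions.

\paragraph{The machine.}
The cells of $M_n$ on the two sides of the head are kept in two stacks, each with one register per bit of the tape alphabet. The scanned symbol and the control state of $M$ are kept in the finite control. On receiving $\sigma$, the program records it and uses the following ticks to perform one step of $M_n$. This takes a bounded number of stack operations. The program then sets the first register according to acceptance, clears its scratch registers and cells, returns the head of the controller to the first cell, and waits. In the waiting state a tick changes nothing. The resulting configuration depends only on the state of $M_n$, and determines it. The number of ticks required is $p^{O(1)}$. \qed

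\subsection{Dynamics without perturbation}
\label{app:ref}

We begin the proof of Proposition~\ref{prop:robust} by identifying the reference trajectories. Let every transition neuron relax from its initial to its final rate, in proportion to $e^{-t}$. The input to each module is then
\[
\bar v(t)=e^{-t}\bar v(0)+(1-e^{-t})\bar v(\infty).
\]
Let the modules respond to these inputs, with $\zeta=0$. In every case that has a source map, $\bar v(0)=\bar v(\infty)$ in that map. Its modules therefore stay at equilibrium, and the transition neurons of the active line have the assumed constant drives.

A module is a cascade of boundedly many layers, and the absolute weights onto each neuron have a bounded sum. Its response to any input with values in $[0,2]$, starting from zero or from an equilibrium, is therefore bounded at each neuron. The bound does not depend on $G$ or $\Theta$. We choose $\Theta$ so large that all transition neurons with $I=0$ have drive at most $-1$ along the trajectories just described. These trajectories are then solutions of Eq~\ref{eq:model}. By induction over the layers, every rate differs from its final value by at most $e^{-t}$ times a fixed polynomial in $t$. This proves the first assertion of the proposition.

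\subsection{Dynamics with perturbation}
\label{app:noise}

\subsubsection{Notation and comparison of single neurons}

For a vector $\psi$ of pairs indexed by $\Omega$, write $|\psi|(\omega)=|\psi_\omega^0|+|\psi_\omega^1|$. The norms $\|\psi\|_1\le\|\psi\|_2$ are those of $|\psi|$ under the uniform probability measure on $\Omega$. Define
\[
(\cK g)(t)=\int_0^te^{-(t-t')}g(t')\,dt',\qquad w(t)=\rho\,e^{-t/(2h+4)}+\varepsilon,\qquad w_0=\rho+\varepsilon .
\]
We have $\cK w\le(1-\frac1{2h+4})^{-1}w$, and so
\begin{equation}
\cK^jw\le2w\qquad\text{for }j\le h+2.
\label{eq:filter}
\end{equation}
The letter $C$ denotes constants that may depend on the rule, $b$ and $\Theta$, but not on $G$, $\rho$, $\varepsilon$ or time. We write $O(w)$ for a scalar or a vector whose 2-norm is at most $Cw(t)$.

Fix an interval $[0,t_1]$ on which $\|z-\bar z\|\le1$. On this interval $\|\xi\|\le C\varepsilon$. Compare a perturbed neuron with an unperturbed one that has rate $\hat z_i$, bounded drive $\hat U_i$ and initial value $\hat z_i(0)=\bar z_i(0)$. Since $f$ is 1-Lipschitz,
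\begin{equation}
|z_i-\hat z_i|\le\cK|U_i-\hat U_i|+e^{-t}|z_i(0)-\bar z_i(0)|+\cK\bigl(|\xi_i|+C\,\mathbf 1_{i\in\Phi}\bigr).
\label{eq:compare}
\end{equation}
For a silenced neuron we have used $|0-f(\hat U_i)|\le C$. The same inequality holds with $|f(U_i)-f(\hat U_i)|$ in place of $|U_i-\hat U_i|$. Over any layer, and at any hub, the last two terms are $O(w)$. Terms of size $O(w)$ remain so when passed through a bounded number of layers.

Hubs are not silenced and all rates are nonnegative, so $\dot\zeta=-\zeta+\xi_y-\sum_{j\in\mathcal H}\xi_j$. Hence $\zeta=O(w)$, and the replacement in Eq~\ref{eq:merge} adds only $O(w)$ to the drives.

Let $X$ be the largest value of $\|x-\bar x\|_2/w$ over $[0,t_1]$ and over the modules of the source. Put $X=0$ if there is no source. Let $X'$ be the corresponding quantity for the target modules, and put
\[
Y=X+X',\qquad E=1+w_0(1+Y)^2 .
\]
We will bound $Y$ by a constant.

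\subsubsection{Errors at the transition neurons}

By Eqs~\ref{eq:filter} and~\ref{eq:compare}, a flag rail deviates from its reference by at most $(2X/\delta+C)w$ in the source, and by at most $(2X'/\delta+C)w$ in a target. The transition neurons form families indexed by $\Omega$, whose number depends only on the rule. Each family reads at most $R$ flag rails and at most two output rails, the latter through permutations of $\Omega$.

The families of the active line read only the source. A neuron of any other line has reference drive at most $-1$. If its drive deviates by $\Delta$, then
\[
f(U)\le\max(0,|\Delta|-1)\le\min(|\Delta|,\Delta^2).
\]
Large errors can thus leak through an inactive line, but the mean of the leak is quadratic in the error. For each family it is at most $C(1+Y)^2w^2\le CEw$.

Summing over the families, we find that the input error $\psi=v-\bar v$ of every module satisfies
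\begin{equation}
\|\psi\|_2\le(AY+C)\,w,\qquad\|\psi\|_1\le(AX+CE)\,w .
\label{eq:psi}
\end{equation}
Here $A\ge1$ depends only on $R$, $|\Gamma|$ and $\delta$. In particular, it does not depend on $b$ or $\Theta$.

\subsubsection{Errors of arbitrary size in a module}

Let $\hat v(t)$ be any measurable input with values in $[0,2]$. Denote by hats the response of an unperturbed module to $\hat v$, started from the reference initial state. Put $\Delta=|v-\hat v|$.

By Eq~\ref{eq:gate}, the deviations of the four drives of a parity gate add up to at most four times the total deviation of its two input pairs. We apply Eq~\ref{eq:compare} at the $h$ levels of each tree, and then average over the lists. With $L=4^hb$, this gives the pointwise bounds
\[
|a-\hat a|\le L\,P\,\cK^{h+1}\Delta+O(w),\qquad|m-\hat m|\le L\,J\,\cK^{h+1}\Delta+O(w).
\]
Eq~\ref{eq:out} gives $|x-\hat x|\le\cK(2|a-\hat a|+4|m-\hat m|)+O(w)$. Since $\|P\Delta\|_2\le\lambda\|\Delta\|_2+\|\Delta\|_1$, we obtain
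\begin{equation}
\|x-\hat x\|_2\le\cK^{h+2}\bigl(2L\lambda\|\Delta\|_2+6L\|\Delta\|_1\bigr)+Cw .
\label{eq:module}
\end{equation}
For a target module we take $\hat v=\bar v$. Eqs~\ref{eq:filter}, \ref{eq:psi} and~\ref{eq:module} then give
\begin{equation}
X'\le4L\lambda AY+12LAX+CE .
\label{eq:target}
\end{equation}

\subsubsection{Cancellation of small errors in the source}

In a source module the reference is an equilibrium that carries a codeword. Call a rail \emph{active} if its reference value is 1. Put $\eta=4^{-h-1}$, and choose
\[
\hat v_\omega(t)=\begin{cases}v_\omega(t)&\text{if }|\psi|(\omega)\le\eta\text{ at time }t,\\ \bar v_\omega&\text{otherwise.}\end{cases}
\]
Then $\Delta=|v-\hat v|$ contains only the large errors, and
\begin{equation}
\|\Delta\|_2\le\|\psi\|_2,\qquad\|\Delta\|_1\le\|\psi\|_2^2/\eta\le CEw .
\label{eq:large}
\end{equation}

The response to $\hat v$ can be computed exactly. By induction on $j$, each output pair and each drive at level $j$ of a tree deviates from equilibrium by at most $4^j\eta\le1/4$. No gate neuron crosses its threshold. Three neurons of each gate therefore remain exactly at zero. The deviation of the fourth is $2\cK$ applied to the sum of the deviations of its two active input rails.

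Let $\psi^+(\omega)$ be the value of $\hat v_\omega-\bar v_\omega$ on the active rail, and put
\[
\chi=2^hb\,\cK^{h+1}\psi^+,\qquad\text{so that }|\chi|\le4^h\eta=\tfrac14 .
\]
The active rails of $\hat a$ equal $1+P\chi$, the other rails equal zero, and $\hat m=1+J\chi$. By Eq~\ref{eq:out}, the inactive output neurons have drive $-1-2J\chi<0$, and remain at zero. The active ones have drive $1+2(P-J)\chi\ge0$. Inhibition has removed the mean of the error, and
\[
\|\hat x-\bar x\|_2=\|2\cK(P-J)\chi\|_2\le2L\lambda\,\cK^{h+2}\|\psi\|_2 .
\]
We add Eq~\ref{eq:module} and use Eqs~\ref{eq:filter}, \ref{eq:psi} and~\ref{eq:large}. The result is
\begin{equation}
X\le8L\lambda AY+CE .
\label{eq:source}
\end{equation}
This also holds when there is no source.

\subsubsection{Closing the loop}

Eqs~\ref{eq:target} and~\ref{eq:source} give
\[
Y\le(1+12LA)\,8L\lambda AY+4L\lambda AY+CE\le108A^2L^2\lambda\,Y+CE .
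\]
We have $L^2\lambda\le16b^6b^{-7}=16/b$. We choose $b\ge3456A^2$, which is possible because $A$ does not depend on $b$. The coefficient of $Y$ on the right is then at most $1/2$. Hence, for some constant $C_1$,
\begin{equation}
Y\le C_1\bigl(1+w_0(1+Y)^2\bigr).
\label{eq:close}
\end{equation}
Enlarge $C_1$ so that $Y\le C_1$ when $t_1=0$. If $\rho_0(1+2C_1)^2<1$, then Eq~\ref{eq:close} excludes the value $Y=2C_1$. Since $Y$ is continuous in $t_1$, it follows that $Y<2C_1$.

The output layers therefore deviate by $O(w)$. By Eq~\ref{eq:compare}, so do the hubs $o$ and $\varphi$, then the transition neurons, and then each remaining layer in turn. So does $y$, because $\zeta=O(w)$. We conclude that $\|z-\bar z\|\le Cw$ on $[0,t_1]$. Decrease $\rho_0$ so that $C\rho_0\le1/2$. Then $\|z-\bar z\|$ can never reach 1, and the estimate holds for as long as the line stays on. This proves Eq~\ref{eq:track}. \qed

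\subsection{Necessity of inhibition and of linear size}
\label{app:lower}

We prove Proposition~\ref{prop:lower}. If $W\ge0$, then an Euler step of Eq~\ref{eq:model} of length at most one is a map of $\mathbb R^N$ whose components are nondecreasing and convex. These two properties pass to compositions and limits, and hence to the flow $\Psi_t$.

Let $z$ and $z'$ be asymptotically stable equilibria, and put $z_s=z+s(z-z')$ for small $s>0$. Since $z=(z_s+sz')/(1+s)$, convexity gives $\Psi_t(z_s)\ge z_s$ in every coordinate. By monotonicity, $\Psi_t(\max(0,z_s))\ge z_s$ as well. The left side tends to $z$, so $z\le z'$. By symmetry $z=z'$. This proves (a).

For (b), the open balls of radius $5\rho$ about the states $z_q$ are disjoint, and they lie in a ball of radius $C+5\rho$. Comparing volumes gives $2^n\le(1+C/(5\rho))^N$. \qed

\subsection{Order in which the constants are chosen}

The expansion constant $\gamma$ determines $\nu$, then $Q$, and with them $d$, $b_0$, $r_0$ and $\delta$. The machine $M$ determines the rule, and the rule and $\delta$ determine $A$. We then choose, in this order,
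\begin{enumerate}
\item the list length $b\ge3456A^2$, a power of $b_0$;
\item the threshold $\Theta$ of the transition neurons (Appendix~\ref{app:ref});
\item the radius $\rho_0$ (Appendix~\ref{app:noise});
\item the accuracy $\rho$, the tolerance $\varepsilon$ and the minimal duration $T_0$ (proof of Theorem~\ref{thm:main}).
\end{enumerate}
None of these depends on $n$ or on the input string.

\end{document}
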